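# The exact horizon condition for observer-based suboptimal moving horizon estimation and a reset rule that removes it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the suboptimal moving horizon estimation (MHE) scheme of Schiller, Wu, and Müller, which requires a Lipschitz output map and an auxiliary observer with a quadratically bounded Lyapunov function. We determine the smallest contraction factor in its $M$-step Lyapunov inequality. This gives a horizon condition that is necessary and sufficient for robust stability over the whole system class. We then add a reset rule that costs one observer step and one scalar filter. Under the same assumptions, the resulting estimator is robustly globally exponentially stable for every horizon, all weights, and every solver, with a bound that can be tuned arbitrarily close to that of the observer. Under additional Lipschitz and step-size conditions, it also inherits any faster local convergence rate of the solver, up to an arbitrarily small loss, for initial errors and disturbances in any bounded set. In particular, under a uniform smoothness and observability rank condition, one Gauss–Newton iteration per sample with a small prior weight achieves any prescribed rate in this sense.

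## I. Introduction

Moving horizon estimation reconstructs the state of a nonlinear system by fitting a trajectory to recent measurements. Its robust stability is well understood when the fit is globally optimal and the horizon is long enough [2], [3]. In real time, the solver usually has to stop after a few iterations. One then wants a guarantee that survives when the solver does badly and improves when it does well.

*Related Work:* Schiller, Wu, and Müller [1] optimize over the trajectories of an auxiliary observer, following the pre-estimation idea of [4], [5]. The solver only has to return a point whose cost does not exceed that of the prior. Their main theorem makes the observer's Lyapunov function an $M$-step Lyapunov function for MHE if the horizon $M$ is large enough. Short horizons are possible if the prior is taken from the observer instead. The observer is then either re-simulated over a long interval at every sample ([6], [1, Rem. 6]) or never informed of the optimized estimates [7]. None of these bounds improves on that of the observer. Nominal guarantees for a gradient-based scheme appear in [8], and practical stability under inexact optimization in [9]. Newton-type schemes [10]–[12] have guarantees that rest on local contraction of the algorithm.

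Supervising one estimator by another is an established idea. In [13], MHE is confined to a confidence region around an observer. In [14] and [15], estimates are certified online, and [15] falls back to an observer when the check fails. These methods use known disturbance bounds. Local and global observers are combined in [16] by switching thresholds adapted to the local region of attraction, and in [17] by a cascade. In [18], discounted output residuals select among several observer gains, and the improvement is measured by a residual cost. We borrow the fallback from [15], [16] and the residual filter from [18].

*Contribution:* We strengthen [1, Thm. 1] in three ways.

1. For the unchanged scheme, we find the optimal contraction factor and hence the exact worst-case horizon condition (Section IV). No sharper analysis under the assumptions of [1] can relax it.
2. We remove the condition by resetting the estimate when it leaves a tube around the observer, whose squared radius is proportional to the observer's discounted residual (Section V). This needs no re-simulation, disturbance bound, or further assumption, and accepted estimates still serve as priors.
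3. For Lipschitz observers, we prove that a tube with any positive scaling preserves a faster local rate of the solver, up to an arbitrarily small loss, and makes it semiglobal (Section VI). The rule knows neither this rate nor the region where it holds. Under a smoothness and rank condition, a single Gauss–Newton iteration with a small prior weight therefore beats the rate guaranteed for the observer.

*Notation:* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_A^2=x^\top Ax$. The extreme eigenvalues of a symmetric matrix $A$ are $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$. For $B\succ0$, $\lambda_{\max}(A,B)$ is the least $\lambda$ with $A\preceq\lambda B$.

## II. Setup and Preliminaries

The system and the auxiliary observer are

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,v_t),\tag{1}$$

$$z_{t+1}=g_t(z_t,u_t,y_t).\tag{2}$$

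Here $f$ and $h$ are continuous. The state, input, disturbances, and output take values in sets $\mathbb X\subseteq\mathbb R^n$, $\mathbb U$, $\mathbb W$, $\mathbb V\ni0$, and $\mathbb Y$. The observer is a map $g_t:\mathbb Z\times\mathbb U\times\mathbb Y\to\mathbb Z$ with $\mathbb Z\subseteq\mathbb R^n$. Let $h_{\rm n}(x,u)=h(x,u,0)$. As in [1, Thm. 1], the initial guess $\hat x_0$ is any point of $\mathbb Z$. We set

$$\delta_{-1}=\|\hat x_0-x_0\|^2,\qquad \delta_j=\|w_j\|^2+\|v_j\|^2\quad(j\ge0),\qquad B_t(\nu)=\sum_{j=-1}^{t-1}\nu^{t-1-j}\delta_j .$$

**Definition 1 (Robust stability).** An estimator is *robustly globally exponentially stable (RGES) with rate* $\nu\in(0,1)$ if there is $C$ such that

$$\|\hat x_t-x_t\|^2\le C\,B_t(\nu)\tag{3}$$

for all $t\ge0$, all $\hat x_0\in\mathbb Z$, and all trajectories of (1). It *has rate $\nu$ semiglobally* if, for each $D<\infty$, there is $C$ such that (3) holds whenever $\sup_{j\ge-1}\delta_j\le D$.

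This is the sum form of RGES (cf. [1, Rem. 1]), written for squared errors. Smaller rates mean faster convergence. The two notions agree if $\mathbb X,\mathbb Z,\mathbb W,\mathbb V$ are bounded. The next two assumptions are those of [1].

**Assumption 1 (Observer).** There are $V:\mathbb Z\times\mathbb X\to\mathbb R_{\ge0}$, $\eta\in(0,1)$, $P_2\succeq P_1\succ0$, $Q\succeq0$, and $R\succ0$ such that

$$\|z-x\|_{P_1}^2\le V(z,x)\le\|z-x\|_{P_2}^2,$$

$$V\big(g_t(z,u,h(x,u,v)),f(x,u,w)\big)\le\eta V(z,x)+\|w\|_Q^2+\|v\|_R^2$$

for all $t$ and all $z,x,u,w,v$ in their respective sets, where the second inequality is required whenever $f(x,u,w)\in\mathbb X$.

**Assumption 2 (Output map).** There is $L_{\rm h}>0$ such that

$$\|h(x,u,v)-h(\bar x,\bar u,\bar v)\|\le L_{\rm h}(\|x-\bar x\|+\|u-\bar u\|+\|v-\bar v\|)$$

for all $x\in\mathbb X$, $\bar x\in\mathbb Z$, $u,\bar u\in\mathbb U$, and $v,\bar v\in\mathbb V$.

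We have excluded the deadbeat case $\eta=0$, and $R\succ0$ is needed for the gains in [1] to be finite. Put $p=\lambda_{\min}(P_1)$. Every trajectory $(\zeta_j)$ of (2) satisfies, for $s\le t$,

$$V(\zeta_t,x_t)\le\eta^{t-s}V(\zeta_s,x_s)+\sum_{j=s}^{t-1}\eta^{t-1-j}\big(\|w_j\|_Q^2+\|v_j\|_R^2\big),\tag{4}$$

$$\|h_{\rm n}(\zeta_t,u_t)-y_t\|\le L_{\rm h}(\|\zeta_t-x_t\|+\|v_t\|).\tag{5}$$

## III. Suboptimal Moving Horizon Estimation

Fix a horizon $M\ge1$ and weights $W\succeq0$ and $0\ne G\succeq0$. Let $M_t=\min\{t,M\}$. For $\xi\in\mathbb Z$, let $\varphi_{j|t}(\xi)$ be the state at time $j$ of the observer (2) started from $\xi$ at time $t-M_t$. Given a prior $\bar x$, the cost used in [1] is

$$J_t(\xi;\bar x)=2\|\xi-\bar x\|_W^2+\ell_t(\xi),$$

$$\ell_t(\xi)=\frac{p}{2L_{\rm h}^2\lambda_{\max}(G)}\sum_{j=1}^{M_t}\eta^j\big\|h_{\rm n}(\varphi_{t-j|t}(\xi),u_{t-j})-y_{t-j}\big\|_G^2 .$$

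At time $t\ge1$, the prior is the past estimate $\hat x_{t-M_t}$. The solver returns any $\xi_t\in\mathbb Z$ with

$$J_t(\xi_t;\hat x_{t-M_t})\le\ell_t(\hat x_{t-M_t}).\tag{6}$$

The prior itself satisfies (6). We write $\hat x_{t|t}=\varphi_{t|t}(\xi_t)$.

**Definition 2 (Plain estimator [1]).** The plain estimator sets $\hat x_t=\hat x_{t|t}$.

For the new scheme, we run one copy $z_t$ of (2) from $z_0=\hat x_0$, together with the scalar filter

$$S_{t+1}=\eta S_t+r_t,\qquad S_0=0,\qquad r_t=\frac{p}{2L_{\rm h}^2}\|h_{\rm n}(z_t,u_t)-y_t\|^2.\tag{7}$$

**Definition 3 (Monitored estimator).** Given $\varepsilon>0$, the monitored estimator sets

$$\hat x_t=\begin{cases}\hat x_{t|t}&\text{if }\|\hat x_{t|t}-z_t\|_{P_1}^2\le\varepsilon S_t,\\ z_t&\text{otherwise.}\end{cases}\tag{8}$$

The second case is called a *reset*.

In both estimators, $\hat x_t$ is the prior at time $t+M$.

## IV. Optimal $M$-Step Lyapunov Inequality for the Plain Estimator

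In this section, $W\succ0$. Let $\kappa=\lambda_{\max}(P_2,P_1)$, $\lambda=\lambda_{\max}(P_2,W)$, and $\beta=\eta p/\lambda_{\min}(R)$. The contraction factor in [1, Thm. 1] is

$$\gamma_1(m)=2\kappa\eta^m+\lambda m\eta^{2m},$$

and RGES is obtained there if $\gamma_1(M)<1$. We show that the optimal factor is

$$\gamma_*(m)=\eta^m\max\Big\{\|e+d\|_{P_2}^2:\ \|e\|_{P_1}\le1,\ \ 4\|d\|_W^2\le\eta^m\big(m-1+p\|e\|^2\big)\Big\}.\tag{9}$$

We first bound how far the solver can move. Let

$$\Delta_t^v=\sum_{j=1}^{M_t}\eta^{j-1}\|v_{t-j}\|_R^2,\qquad\Delta_t=\Delta_t^v+\sum_{j=1}^{M_t}\eta^{j-1}\|w_{t-j}\|_Q^2 .$$

**Lemma 1.** Suppose that Assumptions 1 and 2 hold. For $t\ge1$, put $m=M_t$, $e=\hat x_{t-m}-x_{t-m}$, $d=\xi_t-\hat x_{t-m}$, and $\bar V=V(\hat x_{t-m},x_{t-m})$. Then

$$2\|d\|_W\le\Big(\eta^m\big((m-1)\bar V+p\|e\|^2\big)+(m-1)\Delta_t\Big)^{1/2}+(\beta\Delta_t^v)^{1/2}.\tag{10}$$

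*Proof.* Let $e_j=\varphi_{t-j|t}(\hat x_{t-m})-x_{t-j}$, so that $e_m=e$. By (6) and (5),

$$4\|d\|_W^2\le2\ell_t(\hat x_{t-m})\le p\sum_{j=1}^m\eta^j(\|e_j\|+\|v_{t-j}\|)^2 .$$

For $j<m$, inequality (4) gives $p\eta^j\|e_j\|^2\le\eta^m\bar V+\Delta_t$. Moreover, $p\sum_j\eta^j\|v_{t-j}\|^2\le\beta\Delta_t^v$. Minkowski's inequality now yields (10). ∎

**Theorem 1.** Let $W\succ0$.

(a) Under Assumptions 1 and 2, the plain estimator satisfies, for $t\ge1$ and $m=M_t$,

$$\sqrt{V(\hat x_t,x_t)}\le\sqrt{\gamma_*(m)V(\hat x_{t-m},x_{t-m})}+\Big(1+\tfrac12\sqrt{\lambda\eta^m}\big(\sqrt{m-1}+\sqrt\beta\big)\Big)\sqrt{\Delta_t}.\tag{11}$$

(b) Fix any admissible $M,\eta,P_1,P_2,Q,R,L_{\rm h},W,G$ and any $\theta\in(0,1)$. There are a system and an observer satisfying Assumptions 1 and 2 with these constants, and a disturbance-free run of the plain estimator, such that

$$V(\hat x_{kM},x_{kM})\ge\theta\,\gamma_*(M)^k\,V(\hat x_0,x_0)>0\qquad\text{for all }k\ge0.$$

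*Proof.* (a) By (10), we can split $d=d_1+d_2$ into nonnegative multiples of $d$ with

$$4\|d_1\|_W^2\le\eta^m\big((m-1)\bar V+p\|e\|^2\big),\qquad2\|d_2\|_W\le\big(\sqrt{m-1}+\sqrt\beta\big)\sqrt{\Delta_t}.$$

If $\bar V>0$, the pair $(e,d_1)/\sqrt{\bar V}$ is feasible in (9). If $\bar V=0$, then $e=d_1=0$. In both cases, $\eta^m\|e+d_1\|_{P_2}^2\le\gamma_*(m)\bar V$. Inequality (4) gives

$$\sqrt{V(\hat x_t,x_t)}\le\eta^{m/2}\|e+d_1\|_{P_2}+\eta^{m/2}\sqrt\lambda\,\|d_2\|_W+\sqrt{\Delta_t},$$

and (11) follows.

(b) Write $\gamma=\gamma_*(M)$. For fixed $e$, the maximum of $\|e+d\|_{P_2}$ over the vectors $d$ allowed in (9) equals

$$\max_{\|a\|_{P_2^{-1}}\le1}\Big(a^\top e+\tfrac12\eta^{M/2}\big(M-1+p\|e\|^2\big)^{1/2}\|a\|_{W^{-1}}\Big).$$

This is convex in $e$, so (9) has a maximizer $(e_*,d_*)$ with $\|e_*\|_{P_1}=1$. We have $d_*\ne0$, because a small positive multiple of $e_*$ is feasible and does better than $d=0$.

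*Two families of points.* Let $\bar e$ be an eigenvector of $P_1$ for the eigenvalue $p$, with $\|\bar e\|_{P_1}=1$. Put $a_0=e_*$, $b_0=e_*+d_*$, and

$$a_i=\pm\eta^{i/2}\bar e,\qquad b_i=\pm\eta^{i/2}b_0,\qquad i\in\mathbb I_{[1,M-1]}.$$

Choose the signs of the $b_i$ so that $b_i\ne a_0$. The $b_i$ have distinct norms, so the signs of the $a_i$ can then be chosen to make $\mathcal A=\{a_0,\dots,a_{M-1}\}$ and $\mathcal B=\{b_0,\dots,b_{M-1}\}$ disjoint. These $2M$ points are distinct and nonzero.

Starting from $\sigma_0=1$, choose $\sigma_{k+1}>0$ with

$$\theta\gamma^{k+1}<\sigma_{k+1}^2\le\gamma\sigma_k^2$$

such that the sets $\sigma_k(\mathcal A\cup\mathcal B)$ are pairwise disjoint. This is possible because the interval has positive length by induction, and each step excludes only finitely many values.

*System and observer.* Let $\mathbb X=\{0\}$, $f=0$, $\mathbb U=(0,\infty)$, and $\mathbb Z=\mathbb R^n$. Let $\bar y$ be a unit eigenvector of $G$ for $\lambda_{\max}(G)$, and define

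$$h(x,u,v)=L_{\rm h}\min\{\|x\|,\ K\operatorname{dist}(x,u\mathcal B)\}\,\bar y,\qquad K=\max_{a\in\mathcal A}\frac{\|a\|}{\operatorname{dist}(a,\mathcal B)} .$$

This map is continuous and satisfies Assumption 2. Set $V(z,0)=\|z\|_{P_2}^2$ on $\bigcup_k\sigma_k\mathcal B$ and $V(z,0)=\|z\|_{P_1}^2$ elsewhere. The observer maps

$$\sigma_ka_i\mapsto\sigma_ka_{i+1},\quad\sigma_kb_i\mapsto\sigma_kb_{i+1}\quad(i<M-1),\qquad\sigma_kb_{M-1}\mapsto\sigma_{k+1}a_0,$$

and all other points to $0$. The first two transitions multiply $V$ by $\eta$. The third leads to the value $\sigma_{k+1}^2\le\gamma\sigma_k^2=\eta V(\sigma_kb_{M-1},0)$. Hence Assumption 1 holds.

*The run.* Take $\hat x_0=a_0$ and $u_t=\sigma_k$ for $t\in\mathbb I_{[kM,(k+1)M-1]}$. All measurements are zero. Suppose that $\hat x_{kM}=\sigma_ka_0$, and let $t=(k+1)M$. Then $\ell_t(\sigma_kb_0)=0$, and

$$J_t(\sigma_kb_0;\sigma_ka_0)=2\sigma_k^2\|d_*\|_W^2\le\tfrac12\sigma_k^2\eta^M\big(M-1+p\|e_*\|^2\big)=\ell_t(\sigma_ka_0).$$

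Thus $\xi_t=\sigma_kb_0$ satisfies (6) and gives $\hat x_t=\sigma_{k+1}a_0$. At all other times, let the solver return the prior. By induction, $V(\hat x_{kM},0)=\sigma_k^2>\theta\gamma^k$, while $V(\hat x_0,0)=1$. ∎

**Corollary 1.** Fix the constants as in Theorem 1(b). The plain estimator is RGES for all systems and observers satisfying Assumptions 1 and 2, and all solvers satisfying (6), if and only if $\gamma_*(M)<1$.

*Proof.* If $\gamma_*(M)\ge1$, the run in Theorem 1(b) does not converge. If $\gamma_*(M)<1$, squaring (11) and using Young's inequality gives $\rho\in(\eta,1)$ and $c>0$ with

$$V(\hat x_t,x_t)\le\rho^MV(\hat x_{t-M},x_{t-M})+c\Delta_t\qquad(t\ge M).$$

Iterating this, and using (11) once for the initial window, yields (3) with rate $\rho$. ∎

**Remark 1 (Comparison with [1]).** The triangle and Cauchy–Schwarz inequalities give

$$\eta^M<\gamma_*(M)\le\eta^M\Big(\sqrt\kappa+\tfrac12\sqrt{\lambda M\eta^M}\Big)^2\le\tfrac34\gamma_1(M).\tag{12}$$

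The middle inequality is an equality when $P_2$ and $W$ are multiples of $P_1$. The full inequality of [1, Thm. 1], including its disturbance gains, follows from (4), (10), and $\|e+d\|_{P_2}^2\le2\kappa\bar V+2\lambda\|d\|_W^2$.

**Remark 2 (A regular worst case).** To cover all constants at once, the proof of Theorem 1(b) uses a plant at rest and a discontinuous observer. The same effect occurs without these features. On $\mathbb X=\mathbb Z=\mathbb R$, take

$$x^+=\sqrt\eta\,x,\qquad y=\max\{0,\min\{x,u-x\}\}+v,\qquad z^+=\sqrt\eta\,z,$$

with $P_1=P_2=G=L_{\rm h}=1$. Assume that $q=(M\eta^M/(4W))^{1/2}\ge1$. Let $x\equiv0$, let the prior be $e>0$, and let the inputs in the window be $2\eta^{i/2}e$, $i\in\mathbb I_{[0,M-1]}$. The point $(1+q)e$ has zero residual and satisfies (6) with equality. In each such window, the squared error is multiplied by exactly $\eta^M(1+q)^2=\gamma_*(M)$.

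## V. One-Step Lyapunov Function for the Monitored Estimator

By Corollary 1, the horizon condition can only be removed by changing the scheme. The test (8) suffices.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Let $M\ge1$, $W\succeq0$, $\varepsilon>0$, and the solver be arbitrary. For every $\rho\in(\eta,1)$, the function $U_t=V(z_t,x_t)+(\rho-\eta)S_t$ satisfies $U_0=V(\hat x_0,x_0)$ and

$$U_{t+1}\le\rho U_t+\|w_t\|_Q^2+\|v_t\|_{R_\rho}^2,\qquad R_\rho=R+(\rho-\eta)pI,\tag{13}$$

$$\|\hat x_t-x_t\|_{P_1}^2\le\Big(1+\frac{\varepsilon}{\rho-\eta}\Big)U_t,\tag{14}$$

where $\hat x_t$ is the monitored estimate. Consequently,

$$\|\hat x_t-x_t\|_{P_1}^2\le\Big(1+\frac{\varepsilon}{\rho-\eta}\Big)\Big(\rho^tV(\hat x_0,x_0)+\sum_{j=0}^{t-1}\rho^{t-1-j}\big(\|w_j\|_Q^2+\|v_j\|_{R_\rho}^2\big)\Big),\tag{15}$$

and the monitored estimator is RGES with every rate $\rho\in(\eta,1)$.

*Proof.* By (5), $r_t\le V(z_t,x_t)+p\|v_t\|^2$. Adding $\rho-\eta$ times (7) to the dissipation inequality gives

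$$U_{t+1}\le\rho V(z_t,x_t)+\eta(\rho-\eta)S_t+\|w_t\|_Q^2+\|v_t\|_{R_\rho}^2,$$

which implies (13). In both cases of (8),

$$\|\hat x_t-x_t\|_{P_1}\le\sqrt{V(z_t,x_t)}+\sqrt{\varepsilon S_t}.$$

The Cauchy–Schwarz inequality gives (14), and iterating (13) gives (15). ∎

**Remark 3 (Size of the bound).** As $\rho-\eta$ and $\varepsilon/(\rho-\eta)$ tend to zero, the rate and gains in (15) tend to those of the observer in (4). This holds for fixed $M$ and $W$, including $M=1$ and $W=0$. In [1], the same limit requires $M\to\infty$. By (12) and Theorem 1(b), the worst-case rate of the plain estimator exceeds $\eta$ for every finite horizon.

**Remark 4 (Alternative fallback).** The function $U_t$ is defined on the extended state, and we do not claim (11) at reset times. To retain (11), one may respond to a failed test by replacing $\xi_t$ with the prior. This variant is an instance of Definition 2. It satisfies (15) with an extra factor $\kappa$, again for all $M$ and $W$. To see this, follow the chain of priors back to the last accepted estimate or to $\hat x_0$, apply (15) there, and continue with (4). The next section concerns only the rule (8).

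## VI. Convergence Rates Beyond the Auxiliary Observer

One might expect a narrow tube to tie the estimate to the slow observer. We show that this does not happen for the rate, however small $\varepsilon$ is.

**Assumption 3 (Lipschitz observer).** The maps $g_t(\cdot,u,y)$ and $h_{\rm n}(\cdot,u)$ are Lipschitz on $\mathbb Z$, uniformly in $t,u,y$.

For $t\ge M$, we now take the solver output to be a function $\Xi_t(\bar x)$ of the prior and the data. Put $\Phi_t(\bar x)=\varphi_{t|t}(\Xi_t(\bar x))$. The *free run* from $\bar x_0\in\mathbb Z$ at time $s$ is the sequence $\bar x_k=\Phi_{s+kM}(\bar x_{k-1})$, that is, the recursion without resets.

**Assumption 4 (Local rate of the solver).** There are $\mu\in(0,\eta)$, $C_0\ge1$, and $\bar\delta\in(0,\infty]$ with the following property. Let $s\ge0$, $k\ge1$, and $t=s+kM$. If $\|\bar x_0-x_s\|^2\le\bar\delta$ and $\delta_j\le\bar\delta$ for $j\in\mathbb I_{[s,t-1]}$, then the free run satisfies

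$$\|\bar x_k-x_t\|^2\le C_0\Big(\mu^{t-s}\|\bar x_0-x_s\|^2+\sum_{j=s}^{t-1}\mu^{t-1-j}\delta_j\Big),\tag{16}$$

$$\|\Xi_t(\bar x_{k-1})-\bar x_{k-1}\|^2\le C_0\,\ell_t(\bar x_{k-1}).\tag{17}$$

If $W\succ0$, the step-size bound (17) follows from (6). Beyond (6), nothing is assumed about the solver when the error or the disturbances exceed $\bar\delta$.

For the next two lemmas, let Assumptions 1–4 hold and consider the monitored estimator. Fix $\varepsilon>0$ and $\nu\in(\mu,\eta)$. Suppose that $\sup_{j\ge-1}\delta_j\le D$, where $D=\infty$ is allowed only if $\bar\delta=\infty$. Write

$$B_t=B_t(\nu),\qquad E_t=\|z_t-x_t\|^2,\qquad\hat E_t=\|\hat x_t-x_t\|^2 .$$

The letter $c$ denotes constants that may change from line to line but do not depend on time, $\hat x_0$, or the trajectory. For $s\le t$ and $j<t$, the definitions give

$$\nu^{t-s}B_s\le B_t,\qquad\nu^{t-1-j}\delta_j\le B_t,\qquad\eta^{t-s}S_s\le S_t.\tag{18}$$

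Call a time $t$ *$N$-regular* if $t\ge N$ and none of $E_{t-N},\hat E_{t-N},\delta_{t-N},\dots,\delta_{t-1}$ exceeds $\bar\delta$. At all other times, the desired bound holds automatically.

**Lemma 2.** For each $N\ge1$, there is $c_N$ such that $\max\{E_t,\hat E_t\}\le c_NB_t$ whenever $t$ is not $N$-regular.

*Proof.* Fix $\rho\in(\eta,1)$. By (4) and (15), $\max\{E_t,\hat E_t\}\le cB_t(\rho)$ for all $t$. If $t<N$, then $B_t(\rho)\le(\rho/\nu)^NB_t$. This covers all cases if $\bar\delta=\infty$.

Now let $\bar\delta<\infty$ and $t\ge N$. Splitting the terms of $B_{t-N}(\rho)$ by age and using (18) gives, for every $k\ge0$,

$$B_{t-N}(\rho)\le(\rho/\nu)^k\nu^{-N}B_t+\frac{D\rho^k}{1-\rho}.$$

Also, $\delta_j\le\nu^{-N}B_t$ for $j\in\mathbb I_{[t-N,t-1]}$. Choosing first $k$ large and then $b>0$ small, we find that $B_t\le b$ implies that $t$ is $N$-regular. If $t$ is not $N$-regular, then $B_t>b$, and therefore

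$$B_t(\rho)\le\frac D{1-\rho}\le\frac{D}{(1-\rho)b}B_t .\qquad∎$$

The next lemma is the main step. It shows that the true state lies in a tube of any positive scaling, up to an error with the fast rate $\nu$.

**Lemma 3.** For each $\vartheta>0$, there is $C_\vartheta$ such that $E_t\le\vartheta S_t+C_\vartheta B_t$ for all $t\ge0$.

*Proof.* *Step 1: a bound by recent residuals.* Let

$$H_t=B_t+\sum_{j=0}^{t-1}\nu^{t-1-j}r_j .$$

We claim that $E_t\le C_1H_t$ for some constant $C_1$. Choose a positive multiple $N$ of $M$ with $2C_0\mu^N\le\nu^N/2$.

Let $t$ be $N$-regular, and consider the free run from $\bar x_0=z_s$ at time $s=t-N$. This run serves only for the analysis. Put $\Lambda_k=\|\bar x_k-z_{s+kM}\|^2$ and $\bar r=\sum_{j=s}^{t-1}r_j$. For $k\in\mathbb I_{[1,N/M]}$, Assumption 3 gives

$$\ell_{s+kM}(\bar x_{k-1})\le c(\Lambda_{k-1}+\bar r).$$

By (17) and Assumption 3 again, $\Lambda_k\le c(\Lambda_{k-1}+\bar r)$. Since $\Lambda_0=0$, we obtain $\Lambda_{N/M}\le c\bar r\le cH_t$. With (16), it follows that

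$$E_t\le2\|\bar x_{N/M}-x_t\|^2+2\Lambda_{N/M}\le\tfrac12\nu^NE_{t-N}+c'H_t$$

for a constant $c'$, which we take to be at least $c_N$. At times that are not $N$-regular, Lemma 2 gives $E_t\le c'H_t$. Because $\nu^NH_{t-N}\le H_t$, induction proves the claim with $C_1=2c'$.

*Step 2: averaging.* Let $T\ge1$, $t\ge T$, and $s\in\mathbb I_{[t-T+1,t]}$. By (4) and Step 1,

$$E_t\le C_2\Big(\eta^{t-s}H_s+\sum_{j=s}^{t-1}\delta_j\Big),$$

where $C_2$ does not depend on $T$. Average over the $T$ values of $s$. By (18), the terms containing $B_s$ or $\delta_j$ contribute at most $C(T)B_t$ for some constant $C(T)$. The residual terms satisfy

$$\sum_{s=t-T+1}^t\eta^{t-s}\sum_{j=0}^{s-1}\nu^{s-1-j}r_j\le\sum_{j=0}^{t-1}\eta^{t-1-j}r_j\sum_{i=0}^\infty\Big(\frac\nu\eta\Big)^i=\frac{S_t}{1-\nu/\eta}.$$

Hence

$$E_t\le\frac{C_2}{T(1-\nu/\eta)}S_t+C(T)B_t .$$

Choose $T$ so that the coefficient of $S_t$ is at most $\vartheta$. The times $t<T$ are covered by Lemma 2. ∎

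**Theorem 3.** Suppose that Assumptions 1–4 hold, and let $\varepsilon>0$ be arbitrary. Then the monitored estimator has every rate $\nu\in(\mu,\eta)$ semiglobally. If $\bar\delta=\infty$, it is RGES with every such rate. Along each disturbance-free trajectory, only finitely many resets occur.

*Proof.* Choose $\vartheta>0$ with $2\lambda_{\max}(P_1)(C_0+1)\vartheta\le\varepsilon/2$. Call a time *marked* if it is a reset time or is not $M$-regular. By Lemmas 2 and 3, every marked time $\tau$ satisfies

$$\hat E_\tau\le\vartheta S_\tau+cB_\tau.\tag{19}$$

Let $t$ be $M$-regular, and let $\tau$ be the largest marked time among $t-M,t-2M,\dots$. It exists because all times below $M$ are marked. The times $\tau+M,\tau+2M,\dots,t$ are $M$-regular, and none of them before $t$ is a reset time. Thus $\hat x_{t|t}$ is produced by the free run from $\hat x_\tau$, and (16) applies:

$$\|\hat x_{t|t}-x_t\|^2\le C_0\big(\mu^{t-\tau}\hat E_\tau+B_t\big).\tag{20}$$

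By (18), (19), and $\mu<\nu<\eta$, the right-hand side is at most $C_0\vartheta S_t+cB_t$. If a reset occurs at $t$, then (8) and Lemma 3 give

$$\varepsilon S_t<2\lambda_{\max}(P_1)\big(\|\hat x_{t|t}-x_t\|^2+E_t\big)\le\tfrac\varepsilon2S_t+cB_t .$$

Therefore,

$$S_t\le cB_t\qquad\text{at every }M\text{-regular reset time.}\tag{21}$$

At these times, Lemma 3 yields $\hat E_t=E_t\le cB_t$. Together with Lemma 2, this improves (19) to $\hat E_\tau\le cB_\tau$ at all marked times. The constant does not accumulate over resets, since (21) was derived from the fixed bound (19).

At an unmarked time, $\hat x_t=\hat x_{t|t}$. Inserting the improved bound into (20) and using (18) gives $\hat E_t\le cB_t$. This proves (3), with $D=\infty$ if $\bar\delta=\infty$.

Finally, suppose that there are no disturbances. Then $B_t=\nu^t\delta_{-1}$, and all large times are $M$-regular by (4) and (15). If $S_j>0$ for some $j$, then $S_t\ge\eta^{t-j}S_j$, so (21) excludes resets at large times. If $S_j=0$ for all $j$, then $\hat x_t=z_t$ for all $t$ and $\ell_t(z_{t-M})=0$ for $t\ge M$. By (17), the solver returns the prior at every $M$-regular time, and no reset occurs there. ∎

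We now verify Assumption 4 for a single iteration. For $t\ge M$, write $\ell_t(\xi)=\|F_t(\xi)\|^2$, where $F_t$ stacks the weighted residuals. The *one-step Gauss–Newton solver* computes

$$\xi=\bar x-(2W+A^\top A)^{-1}A^\top F_t(\bar x),\qquad A=F_t'(\bar x).\tag{22}$$

It returns $\xi$ if this point is well defined, lies in $\mathbb Z$, and satisfies $J_t(\xi;\bar x)\le\ell_t(\bar x)$. Otherwise, it returns $\bar x$. For $t<M$, it returns the prior.

**Assumption 5 (Smoothness and rank).** There are $\delta_*,K_1,K_2>0$ such that the following holds whenever $t\ge M$ and $\delta_j\le\delta_*$ for $j\in\mathbb I_{[t-M,t-1]}$. The ball $\{\xi:\|\xi-x_{t-M}\|^2\le\delta_*\}$ lies in $\mathbb Z$. On this ball, $F_t$ is differentiable, $F_t'$ is $K_2$-Lipschitz, and $K_1^2I\preceq F_t'^\top F_t'\preceq K_2^2I$.

**Corollary 2.** Suppose that Assumptions 1–3 and 5 hold, and use the monitored estimator with the one-step Gauss–Newton solver and any $\varepsilon>0$. There is $c_W>0$ such that, for every $\nu\in(0,\eta)$, the estimator has rate $\nu$ semiglobally whenever $\|W\|\le c_W\nu^M$. For $W=0$, it has all these rates simultaneously. In that case, along every disturbance-free trajectory and for every initial guess,

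$$\|\hat x_t-x_t\|\le c\,\|\hat x_{t-M}-x_{t-M}\|^2\qquad\text{for all sufficiently large }t.$$

*Proof.* The local estimate follows the usual analysis of Newton-type observers (cf. [10], [11]), with an extra case for a rejected step. Let $\omega=\|W\|\le1$, $x=x_{t-M}$, $e=\bar x-x$, and $\chi=(\sum_{j=t-M}^{t-1}\delta_j)^{1/2}$. Assume that $\|e\|$ and $\chi$ are small. The constants and smallness thresholds leading to (23) do not depend on $W$.

Applying (4) and (5) to the observer started at $x$ gives $\|F_t(x)\|\le c\chi$. By Taylor's formula, $F_t(\bar x)=Ae+b$ with $\|b\|\le c(\|e\|^2+\chi)$. Hence

$$\xi-x=(2W+A^\top A)^{-1}(2We-A^\top b),\qquad\|\xi-x\|\le c\big(\omega\|e\|+\|e\|^2+\chi\big).$$

In particular, $\xi$ lies in the ball of Assumption 5. If the solver rejects $\xi$, its cost exceeds that of the prior, so

$$K_1\|e\|-\|b\|\le\|F_t(\bar x)\|\le\sqrt{2\omega}\,(\|e\|+\|\xi-x\|)+K_2\|\xi-x\|+\|F_t(x)\| .$$

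This gives $\|e\|\le c(\sqrt\omega\|e\|+\|e\|^2+\chi)$. In either case, an expression of this form bounds $\|\Xi_t(\bar x)-x\|$. By (4), there is $C_3\ge1$ with

$$\|\Phi_t(\bar x)-x_t\|^2\le C_3\big((\omega+\|e\|^2)\|e\|^2+\chi^2\big).\tag{23}$$

Set $\mu=\nu/2$ and $c_W=2^{-M-1}/C_3$, so that $C_3\omega\le\mu^M/2$. Choose $\delta'>0$ such that $C_3\delta'\le\mu^M/2$ and the preceding estimates hold for $\|e\|^2,\chi^2\le\delta'$. Put $\bar\delta=(1-\mu^M)\delta'/(C_3M)$.

If $\|e\|^2\le\delta'$ and $\delta_j\le\bar\delta$ throughout the window, the right-hand side of (23) is at most

$$\mu^M\|e\|^2+C_3\chi^2\le\delta'.$$

The estimate can thus be iterated along the free run, which proves (16) for any $C_0\ge C_3\mu^{-M}$. Condition (17) follows from $\|\xi-\bar x\|\le K_2K_1^{-2}\|F_t(\bar x)\|$. Theorem 3 now gives the rate.

For $W=0$ and zero disturbances, the error tends to zero and the resets stop. The last claim is then (23) with $\omega=\chi=0$. ∎

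**Remark 5 (Comparison with re-simulation).** Consider $x^+=\sqrt\eta\,x$, $y=x$, and $z^+=\sqrt\eta\,z$, with $W>0$ and exact minimization. Each optimization multiplies the squared error of the prior by a fixed $q\in(0,1)$. Taking the prior from a free-running observer gives the rate $\eta$. Re-simulating the observer from the estimate $T$ steps earlier, as in [1, Rem. 6], gives $\eta q^{1/T}$. The monitored estimator attains every rate above $\eta q^{1/M}$.

**Remark 6 (Choice of $\varepsilon$).** Theorems 2 and 3 hold simultaneously. Decreasing $\varepsilon$ improves (15) but increases the constant obtained in Theorem 3, which is a statement about rates and not about gains.

For large $\varepsilon$, the monitor can be inactive altogether. Suppose that $\mathbb X=\mathbb Z$, that the disturbances are additive and unrestricted, and that $g(z,u,y)=f(z,u,0)+L(h_{\rm n}(z,u)-y)$. As in [6, Sec. IV] and [14], $(z_t)$ is then itself a system trajectory that generates the measured data, with $\delta_{-1}=0$ and $\delta_j\le cr_j$. If the plain estimator is RGES with rate $\eta$, applying (3) to this trajectory gives $\|\hat x_t-z_t\|_{P_1}^2\le\bar\varepsilon S_t$ for a constant $\bar\varepsilon$. For $\varepsilon\ge\bar\varepsilon$, the two estimators coincide.

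## VII. Example

We evaluate the conditions for the reactor in [1, Sec. V]. All numbers follow from the formulas above, and no simulation is involved. The model is

$$x_1^+=x_1-0.032x_1^2+0.00128x_2+w_1,\qquad x_2^+=x_2+0.016x_1^2-0.00064x_2+w_2,$$

with $y=x_1+x_2+v$. The design reported in [1] has $P_1=P_2=P$, $W=\alpha P$, and $\eta=0.955$. With these constants, (12) gives the following smallest certified horizons.

| Prior weight | $\gamma_1(M)<1$ from [1] | Exact condition $\gamma_*(M)<1$ | Monitored estimator |
|---|---|---|---|
| $\alpha=10^2$ | 16 | 4 | 1 |
| $\alpha=10^{-3}$ | 128 | 113 | 1 |
| $\alpha=0$ | not covered | not covered | 1 |

Of the two weights tested in [1], only $\alpha=10^{-3}$ improved the estimates substantially. Using it with $M=3$ required a re-simulation interval of $T=178$ steps. The rule (8) needs one additional observer step per sample.

To apply Corollary 2, take $\mathbb Z=\{z:0.1\le z_1\le6\}$, and consider trajectories in $\mathbb X=\{x:0.2\le x_1\le5.9\}$. We use the values printed in [1],

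$$L=\begin{bmatrix}7.999\\-9.997\end{bmatrix},\qquad P=\begin{bmatrix}1.537&1.380\\1.380&1.254\end{bmatrix}.$$

The error of the Luenberger observer obeys $e^+=A(q)e-w-Lv$, where $q=z_1+x_1\in[0.2,12]$ and

$$A(q)=\begin{bmatrix}1-0.032q&0.00128\\0.016q&0.99936\end{bmatrix}+L\begin{bmatrix}1&1\end{bmatrix}.$$

With these rounded values, $A(q)^\top PA(q)\prec0.98P$ holds at both endpoints, and hence on the interval by convexity. We follow each observer step by the $P$-orthogonal projection onto $\mathbb Z$, which does not increase the $P$-distance to the true state. Assumptions 1–3 then hold with $V(z,x)=\|z-x\|_P^2$, $\eta=0.98$, $L_{\rm h}=\sqrt2$, and sufficiently large $Q,R$.

Let $M=2$ and $G=1$. Near the true state and for small disturbances, the projection is inactive. The Jacobian $F_t'(\xi)$ is then affine in $\xi_1$. Up to fixed positive row weights, its determinant is $0.00064+0.032\xi_1\ge0.00384$, so Assumption 5 holds. With $W=0$ and one Gauss–Newton iteration per sample, the monitored estimator is therefore RGES and has every rate semiglobally.

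## VIII. Conclusion

Under the assumptions of [1] and for $W\succ0$, the condition $\gamma_*(M)<1$ is necessary and sufficient for worst-case robust stability of the plain scheme. A reset rule based on the observer's discounted residual removes this condition and can keep the error bound arbitrarily close to that of the observer. For Lipschitz observers and solvers satisfying Assumption 4, the same rule carries the solver's faster local rate, up to an arbitrarily small loss, to all bounded initial errors and disturbances. The constant in this last bound may be large, and we have not optimized it.

## References

[1] J. D. Schiller, B. Wu, and M. A. Müller, "A simple suboptimal moving horizon estimation scheme with guaranteed robust stability," *IEEE Control Syst. Lett.*, doi:10.1109/LCSYS.2022.3186236, arXiv:2203.16090, 2022.

[2] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, pp. 7466–7481, 2023.

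[3] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," *Automatica*, vol. 150, 110603, 2023.

[4] D. Sui, T. A. Johansen, and L. Feng, "Linear moving horizon estimation with pre-estimating observer," *IEEE Trans. Autom. Control*, vol. 55, pp. 2363–2368, 2010.

[5] R. Suwantong, S. Bertrand, D. Dumur, and D. Beauvois, "Stability of a nonlinear moving horizon estimator with pre-estimation," in *Proc. Amer. Control Conf.*, 2014, pp. 5688–5693.

[6] J. D. Schiller and M. A. Müller, "Suboptimal nonlinear moving horizon estimation," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2022.3173937, arXiv:2108.13750.

[7] J. D. Schiller, S. Knüfer, and M. A. Müller, "Robust stability of suboptimal moving horizon estimation using an observer-based candidate solution," in *Proc. 7th IFAC Conf. Nonlinear Model Predictive Control*, 2021.

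[8] M. Gharbi, B. Gharesifard, and C. Ebenbauer, "Anytime proximity moving horizon estimation: Stability and regret for nonlinear systems," in *Proc. IEEE Conf. Decision Control*, 2021, pp. 728–735.

[9] A. Alessandri, "Robust moving horizon estimation for nonlinear systems: From perfect to imperfect optimization," *Automatica*, vol. 175, 112187, 2025.

[10] P. E. Moraal and J. W. Grizzle, "Observer design for nonlinear systems with discrete-time measurements," *IEEE Trans. Autom. Control*, vol. 40, pp. 395–404, 1995.

[11] A. Wynn, M. Vukov, and M. Diehl, "Convergence guarantees for moving horizon estimation based on the real-time iteration scheme," *IEEE Trans. Autom. Control*, vol. 59, pp. 2215–2221, 2014.

[12] A. Alessandri and M. Gaggero, "Fast moving horizon state estimation for discrete-time systems using single and multi iteration descent methods," *IEEE Trans. Autom. Control*, vol. 62, pp. 4499–4511, 2017.

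[13] J. Liu, "Moving horizon state estimation for nonlinear systems with bounded uncertainties," *Chem. Eng. Sci.*, vol. 93, pp. 376–386, 2013.

[14] J. Köhler, M. A. Müller, and F. Allgöwer, "Robust output feedback model predictive control using online estimation bounds," arXiv:2105.03427, 2021.

[15] L. Brunke, S. Zhou, and A. P. Schoellig, "Robust predictive output-feedback safety filter for uncertain nonlinear control systems," arXiv:2212.08900, 2022.

[16] D. Astolfi, R. Postoyan, and D. Nešić, "Uniting local and global observers for the state estimation of nonlinear continuous-time systems," in *Proc. IEEE Conf. Decision Control*, 2017; and "Uniting observers," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[17] T. A. Johansen and T. I. Fossen, "The eXogenous Kalman filter (XKF)," *Int. J. Control*, vol. 90, 2017.

[18] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and V. Andrieu, "Hybrid multi-observer for improving estimation performance," arXiv:2303.06936, 2023.
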